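# FORESTS WITH A FIXED POINTWISE MARGIN HAVE NO EXPONENTIAL ADVANTAGE OVER TREES ON INDEPENDENT INPUTS

Claude

*Autonomous unpublished manuscript*

A sum of decision trees can distinguish exponentially many regions, and this has been offered as a reason why forests generalize where single trees cannot. We bound the advantage when the forest has a pointwise margin, that is, when its output lies between $\gamma$ and $1$ in absolute value at every input. The trees have axis-aligned splits and constant leaves, and their depths and real weights are unrestricted. Fix $\gamma$ and an error level, and consider a forest with $N$ leaves on $\mathbb R^d$. Under every distribution with independent coordinates, one tree with $\exp((\log N)^{O(1)})$ leaves matches its decisions up to that error, and no polynomial bound holds. One tree with $\exp(\sqrt d\,(\log N)^{O(1)})$ leaves matches its decisions everywhere, and the power of $d$ is optimal. Both upper bounds carry over to the number of examples needed by a tree learner with unlimited computation. They use a third result: the final threshold of such a forest can be removed at quasi-polynomial cost.

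*Key words:* decision trees, forests, distributed representations, margin, curse of dimensionality.

## 1. INTRODUCTION

When does combining simple predictors allow generalization from far fewer examples? Bengio, Delalleau, and Simard (2010) examined this question for decision trees. A tree needs an example in each leaf, so it cannot learn a target that requires many more leaves than there are examples. A forest seems to escape this argument. Its trees are active simultaneously, and their leaves intersect in exponentially many ways. Those authors proposed this distributed representation as an explanation for the success of forests. They also conjectured that forests remain too shallow for highly varying targets.

Both suggestions lead to one question: how much smaller than the best tree can a forest be, for the same classification task? Counting regions does not answer it, because most boundaries between regions may have the same label on both sides. Lower bounds for particular targets, such as those of Lyu et al. (2024) for parity, do not answer it either. We need a simulation that works whatever the target is.

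Some condition is necessary, since a vote of $d$ stumps computes majority, for which a tree needs $2^{\Omega(d)}$ leaves. That vote can be almost tied. We study forests whose output stays away from zero, relative to its largest absolute value, at every input. A forest that predicts a $\pm1$ label everywhere to within $1/2$ is of this kind. At a fixed margin and error level, we show that the largest possible advantage of such a forest is quasi-polynomial when the inputs are independent. With arbitrary inputs and forests of size polynomial in $d$, it is $\exp(d^{1/2+o(1)})$.

Earlier simulations concern Boolean inputs and restricted forests. For shallow trees one can use the polynomial relations between degree and tree depth (Nisan and Szegedy 1994; Beals et al. 2001), but a small tree can be very deep. Ehrenfeucht and Haussler (1989) obtain a quasi-polynomial tree when both classes are unions of few subcubes. Chattopadhyay et al. (2023) obtain one for convex combinations of $\pm1$-valued trees with a constant margin, and Knop et al. (2021) for exact sums of conjunctions without negations. These exact simulations cannot extend to general weighted forests, because of the sink function of Chattopadhyay, Mande, and Sherif (2020).

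The closest work is that of Chattopadhyay, Dahiya, and Lovett (2025). They convert approximate sums of conjunctions into exact ones at quasi-polynomial cost, provided that negations are absent or that the target is monotone. Our Theorem 1 removes both provisos and allows real inputs. Theorems 2 and 3 then pass from an exact sum to one tree. We know of no earlier bounds of these orders for general weighted forests, even for exact sums on Boolean inputs. The difficulty is cancellation: a leaf of the forest need not say anything about the label of the points it contains.

## 2. DEFINITIONS

All trees have constant leaves and binary splits of the form $x_i<\alpha$. The size of a tree is its number of leaves. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

*Definition 1 (Forest).* A forest of size $N$ is a function $F=\sum_t\alpha_tT_t$ on $\mathbb R^d$, where the $\alpha_t$ are real and the trees $T_t$ have at most $N$ leaves in total. We take $N\ge2$.

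*Definition 2 (Pointwise Margin).* The forest $F$ has margin $\gamma>0$ if $\gamma\le|F(x)|\le1$ for all $x\in\mathbb R^d$. Its classifier is $f=\operatorname{sign}F$.

Only the sum is bounded. The weights and leaf values can be arbitrarily large.

*Definition 3 (Grid and Box).* A grid is a product $X=X_1\times\dots\times X_d$ of nonempty finite ordered sets. We write $M=\sum_i|X_i|$. A box is a product $P=\prod_iP_i$ of nonempty intervals $P_i\subseteq X_i$. It *constrains* coordinate $i$ if $P_i\ne X_i$, in which case $P_i$ misses an endpoint of $X_i$. For $u\in X$, put
$$D_u(P)=\{i:u_i\notin P_i\}.$$
The distance between two points is the number of coordinates in which they differ. The point $u[B\leftarrow z]$ agrees with $z$ on the coordinates in $B$ and with $u$ elsewhere.

Discard the coordinates that a forest never tests, and cut the remaining axes at its thresholds. The forest becomes a linear combination of at most $N$ box indicators on a grid with $M\le2N$. A product distribution on $\mathbb R^d$ induces one on this grid, and a tree on the grid gives a tree of the same size on $\mathbb R^d$. We therefore work on grids.

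Splits on a grid will have two nonempty sides, so trees have depth at most $M$. Suppose that one child of each internal node is marked, and that every path enters at most $k$ marked children. A leaf is determined by the depths at which this happens. Hence
$$\text{size}\le(M+1)^k.\tag{1}$$

## 3. REPLACING A FOREST BY ONE TREE

We use two published results about a function $h:\{0,1\}^K\to\{-1,1\}$. Here $\deg h$ is the degree of its real multilinear polynomial, and $e_j$ is the $j$th unit vector.

**Fact 1** (Nisan and Szegedy 1994). If $h(e_j)\ne h(0)$ for every $j$, then $K\le2(\deg h)^2$.

**Fact 2** (Aaronson et al. 2021, using Huang 2019). If a polynomial of degree $k$ is within $1/3$ of $h$ on $\{0,1\}^K$, then $\deg h=O(k^2)$.

### 3.1. Removing the Final Threshold

**Theorem 1.** *Let $F$ be a forest of size $N$ with margin $\gamma$. Then $f=\operatorname{sign}F$ is exactly a linear combination of $\exp(O(\gamma^{-2}\log^3N))$ indicators of boxes of the grid of $F$.*

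We expand $f$ one coordinate at a time. If the expansion is long, it directs us to a large Boolean cube on which $f$ has full degree while $F$ has small degree, and Fact 2 forbids this. The use of adaptive random restrictions that preserve full degree comes from Chattopadhyay et al. (2025). The recursion below lets it handle arbitrary boxes and targets. It is related to the pseudo-Kronecker expansions of logic synthesis (Sasao 1993).

*Proof.* We define a height $\kappa(g)$ for real functions $g$ on $X_j\times\dots\times X_d$. The zero function has height $0$. With no variables left, a nonzero constant has height $1$. For any other $g$, let $g_a$ be the slice at $x_j=a$, and put $k=\max_a\kappa(g_a)\ge1$. Let $p$ and $q$ be the first and last values of $a$ that attain this maximum. Call $g$ *branching* if
$$\kappa(g_a-g_p)\ge k\quad\text{for some }a\in[p,q].\tag{2}$$
Set $\kappa(g)=k+1$ if $g$ is branching, and $\kappa(g)=k$ otherwise.

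We first show that small height gives a short expansion. If $g$ is branching, write $g=\sum_a\mathbb 1_{x_j=a}\,g_a$. Otherwise write
$$g=\mathbb 1_{x_j\in[p,q]}\,g_p+\sum_{a\in[p,q]}\mathbb 1_{x_j=a}\,(g_a-g_p)+\sum_{a\notin[p,q]}\mathbb 1_{x_j=a}\,g_a.$$
In both cases at most one function on the right has height $\kappa(g)$, and at most $|X_j|$ others occur, all of smaller height. Let $S_j(k)$ be the number of boxes needed for functions of $x_j,\dots,x_d$ of height at most $k$. Then $S_j(0)=0$, and for $k\ge1$,
$$S_{d+1}(k)=1,\qquad S_j(k)\le S_{j+1}(k)+|X_j|\,S_{j+1}(k-1).$$
Induction gives $S_j(k)\le(1+\sum_{i\ge j}|X_i|)^{k-1}$. It therefore suffices to prove $\kappa(f)=O(\gamma^{-2}\log^2N)$.

Start from $g=f$ and process the coordinates in order. If $g$ is not branching, fix $x_j=p$ and continue with $g_p$. If it is branching, take $a$ as in (2), so that $a\ne p$, and choose one of three moves uniformly at random:

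- fix $x_j=p$ and continue with $g_p$;
- fix $x_j=q$ and continue with $g_q$;
- leave $x_j$ free in $\{p,a\}$ and continue with $g_a-g_p$.

The height stays positive. It decreases only at branching steps, and then by at most one. There are thus at least $\kappa(f)-1$ branching steps. By the median of the binomial distribution, the number $r$ of free coordinates is at least $\lfloor(\kappa(f)-1)/3\rfloor$ with probability at least $1/2$. The process ends with a nonzero constant, which is the mixed difference of $f$ in all the free coordinates. So $f$ has degree $r$ on the resulting Boolean cube.

Fix a box $P$ of the forest. Call a branching step *exposed* if $P_j$ fails to contain both $p$ and $q$. At any other branching step $P_j\supseteq[p,q]$, so $\mathbb 1_P$ does not depend on that coordinate of the cube. Let $W$ count the exposed steps that leave their coordinate free. Consider the variable that equals $2^W$ until some coordinate is fixed outside $P$, and equals $0$ afterwards. An exposed step multiplies it on average by at most $(0+1+2)/3=1$, and no other step increases it. Its final expectation is at most $1$.

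Hence $\mathbb 1_P$ has degree at least $m=\lceil\log_24N\rceil$ on the cube with probability at most $1/(4N)$. Some outcome therefore has both $r\ge\lfloor(\kappa(f)-1)/3\rfloor$ and $\deg F<m$.

By Jackson's approximation theorem, a polynomial of degree $O(1/\gamma)$ is within $1/3$ of $\operatorname{sign}t$ for $\gamma\le|t|\le1$. Composing it with $F$ and applying Fact 2 gives $r=O(m^2/\gamma^2)$. ■

### 3.2. Local Structure of an Exact Sum

The lemmas below use the following setting.

**(H)** The function $f:X\to\{-1,1\}$ is a linear combination of the indicators of a list $\mathcal P$ of at most $n$ boxes, one of which is $X$. The integer $L$ satisfies $2^L\ge8nM$.

Every subgrid inherits (H) with the same $n$ and $L$. By Theorem 1, the classifier of a forest with margin $\gamma$ satisfies (H) with $L=O(\gamma^{-2}\log^3N)$.

The first lemma says that, despite cancellation, a minimal change of the input that alters the output is nearly described by one box.

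**Lemma 1.** *Let $g$ be any linear combination of the indicators in $\mathcal P$. Suppose that $g(u[B\leftarrow z])\ne0$, and that $g(u[S\leftarrow z])=0$ for every $S\subsetneq B$. Then some $P\in\mathcal P$ has $D_u(P)\subseteq B$ and $|B\setminus D_u(P)|\le\log_2n$.*

*Proof.* For every $R\subseteq B$,
$$\sum_{S\subseteq R}(-1)^{|S|}g(u[B\setminus S\leftarrow z])=g(u[B\leftarrow z])\ne0.$$
The same alternating sum is therefore nonzero for some $\mathbb 1_P$, for which it equals
$$\prod_{i\notin B}\mathbb 1_{u_i\in P_i}\prod_{i\in B\setminus R}\mathbb 1_{z_i\in P_i}\prod_{i\in R}\big(\mathbb 1_{z_i\in P_i}-\mathbb 1_{u_i\in P_i}\big).$$
If this product is nonzero, then $D_u(P)\subseteq B$, and a coordinate $i\in B\setminus D_u(P)$ lies in $R$ exactly when $z_i\notin P_i$. So $P$ serves at most a fraction $2^{-|B\setminus D_u(P)|}$ of the sets $R$. Some box serves at least a fraction $1/n$. ■

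The second lemma gives each point a box with a short description, inside which changing a few coordinates cannot change its label.

**Lemma 2.** *Assume (H), and let $\ell\ge1$ be an integer. There is a family $\mathcal Q_\ell$ of boxes, with $\ln|\mathcal Q_\ell|=O(\ell^3L^8)$, such that every $u\in X$ lies in a box $Q_\ell(u)\in\mathcal Q_\ell$ with the following property: $f(z)=f(u)$ for all $z\in Q_\ell(u)$ within distance $\ell$ of $u$.*

*Proof.* Fix $u$. Let $Z$ be the set of points within distance $\ell$ of $u$ that have the opposite label, so $|Z|\le M^\ell\le2^{\ell L}$. Put $K=3L^2$ and $\delta=1/(2K^2\ell)$. We use two kinds of *tests*. A coordinate $i$ detects $z$ if $z_i\ne u_i$. A box $P\in\mathcal P$ with $|D_u(P)|\le K\ell$ detects $z$ if $D_z(P)\ne D_u(P)$.

We claim that some test detects at least a fraction $\delta$ of any nonempty $Z'\subseteq Z$. Suppose not, and draw $z^1,\dots,z^K$ independently and uniformly from $Z'$. The probability that two of them differ from $u$ in a common coordinate is at most $\binom K2\ell\delta\le1/4$. The probability that some test box detects $L$ or more of them is at most $n(K\delta)^L\le1/8$. Fix an outcome in which neither event occurs.

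For $y\in\{0,1\}^K$, obtain $x(y)$ from $u$ by making the changes of every $z^j$ with $y_j=1$. A box with $|D_u(P)|>K\ell$ never contains $x(y)$. For any other box, $\mathbb 1_P(x(y))$ depends on fewer than $L$ of the $y_j$. Thus $h(y)=f(x(y))$ has degree less than $L$, and $h(e_j)\ne h(0)$ for all $j$. This contradicts Fact 1 and proves the claim.

Choosing tests greedily, we detect all of $Z$ with at most $\ell L/\delta+1=O(\ell^2L^5)$ tests. Let $J$ consist of the chosen coordinates together with the sets $D_u(P)$ of the chosen boxes. Then $|J|=O(\ell^3L^7)$. Give $Q_\ell(u)$ the side $\{u_i\}$ for $i\in J$. For $i\notin J$, take the intersection of $X_i$ with the sides $P_i$ of the chosen boxes.

This box contains $u$. No chosen test detects any of its points, so it avoids $Z$. It is specified by $O(\ell^2L^5)$ members of $\mathcal P$ and $O(\ell^3L^7)$ coordinate–value pairs, each of which takes $L$ bits. ■

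### 3.3. Independent Inputs

Let $\nu$ be a product distribution with full support on $X$. For boxes $Q$ and $P$, put
$$a_Q(P)=\sum_i\nu_i(X_i\setminus P_i\mid Q_i).$$
This is the mean of $|D_x(P)|$ for $x\sim\nu(\cdot\mid Q)$. Since that count is a sum of independent indicators,
$$\mathbb E\big[e^{|D_x(P)|}\mid x\in Q\big]\le e^{2a_Q(P)}.\tag{3}$$

**Lemma 3.** *Assume (H). There are a box $Q$ and a label $b$ with $a_X(Q)=O(L^{14})$ and $\nu(f\ne b\mid Q)\le2M2^{-L}$.*

Lemma 2 controls only the points close to $u$. We will see that this is enough when $u$ is typical of its box. As the box was chosen using $u$, we must first refine it to make $u$ typical. This step is in the spirit of the density-restoring partitions of Göös, Pitassi, and Watson (2017).

*Proof.* Put $\ell=21L^2$ and $t=\ln(2|\mathcal Q_\ell|)=O(L^{14})$. For $u\in Q$, let $Q[P,u]$ be the box with side $\{u_i\}$ for $i\in D_u(P)$ and side $Q_i\cap P_i$ otherwise. As $u$ varies these boxes partition $Q$, and $D_u(P)$ is constant on each part.

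Take $Q^0\in\mathcal Q_\ell$ and a sequence $P^1,\dots,P^m\in\mathcal P$, with $m\ge0$. For $u\in Q^0$ put $Q^j=Q^{j-1}[P^j,u]$ and
$$\Lambda(u)=\frac1{\nu(Q^0)}\prod_{j=1}^m\frac{\exp\big(|D_u(P^j)|-2a_{Q^{j-1}}(P^j)\big)}{2n}.$$
Set $\Lambda=0$ outside $Q^0$. Conditioning on the successive partitions and using (3) gives $\mathbb E_\nu\Lambda\le(2n)^{-m}$. Summed over all $Q^0$ and all sequences, these expectations total at most $2|\mathcal Q_\ell|=e^t$. We can therefore fix one point $u$ at which every such $\Lambda$ is at most $e^t$.

Start with $Q^0=Q_\ell(u)$. As long as some $P\in\mathcal P$ has $|D_u(P)|>4a_{Q^{j-1}}(P)+2L$, take it as $P^j$ and refine. Since $\ln 2n\le L$, its factor in $\Lambda(u)$ is at least $\exp(|D_u(P^j)|/2)$. Thus
$$\ln\frac1{\nu(Q^0)}+\frac12\sum_j|D_u(P^j)|\le t.$$
The process stops at a box $Q$ with $u\in Q\subseteq Q_\ell(u)$ and
$$|D_u(P)|\le4a_Q(P)+2L\qquad\text{for all }P\in\mathcal P.\tag{4}$$
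At each step, $a_{Q^{j-1}}(Q^j)\le|D_u(P^j)|+a_{Q^{j-1}}(P^j)\le\frac54|D_u(P^j)|$. Applying $1-\prod_jp_j\le\sum_j(1-p_j)$ in each coordinate, we obtain
$$a_X(Q)\le a_X(Q^0)+\sum_ja_{Q^{j-1}}(Q^j)\le\ln\frac1{\nu(Q^0)}+\frac54\sum_j|D_u(P^j)|\le3t.$$

It remains to show that $f$ nearly always equals $b=f(u)$ on $Q$. Draw $z\sim\nu(\cdot\mid Q)$. Independently, give each coordinate a random *level*, equal to $j\ge1$ with probability $2^{-j}$. Let $E_{P,j}$ be the event that $z_i\in P_i$ for all $i$ of level greater than $j$. Let $W_{P,j}$ count the coordinates of level $j$ in $D_u(P)$. By independence and (4),
$$\mathbb E\big[\mathbb 1_{E_{P,j}}(5/4)^{W_{P,j}}\big]\le\exp\Big(2^{-j}\big(\tfrac14|D_u(P)|-a_Q(P)\big)\Big)\le e^{L/4}.$$
So $E_{P,j}$ and $W_{P,j}>20L$ occur together with probability at most $e^{-4L}$. Except with probability $d2^{-L}+nLe^{-4L}\le2M2^{-L}$, all levels are at most $L$, and
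$$E_{P,j}\ \text{ implies }\ W_{P,j}\le20L\qquad\text{for all }P\in\mathcal P,\ j\le L.\tag{5}$$

Suppose that these properties hold and yet $f(z)\ne b$. Put $g=f-b$ and $z^0=z$. We move toward $u$ one level at a time, keeping $g$ nonzero.

Assume that $g(z^{j-1})\ne0$ and that $z^{j-1}$ agrees with $z$ on levels $j$ and above. Obtain $v$ from $z^{j-1}$ by resetting level $j$ to the values of $u$. Choose a minimal subset $B$ of level $j$ with $g(v[B\leftarrow z])\ne0$, and put $z^j=v[B\leftarrow z]$. Lemma 1 gives a box $P$ with $D_v(P)\subseteq B$ and $|B\setminus D_v(P)|\le L$. Since $v$ agrees with $z$ above level $j$, the event $E_{P,j}$ holds. Since $v$ agrees with $u$ on level $j$, we have $|D_v(P)|=W_{P,j}$. By (5), $|B|\le21L$.

The final point $z^L$ lies in $Q$, is within distance $21L^2=\ell$ of $u$, and has label $-b$. This contradicts Lemma 2. ■

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $F$ be a forest of size $N$ with margin $\gamma$, let $\mu$ be any product distribution on $\mathbb R^d$, and let $0<\epsilon\le1/2$. Then some tree $T$ of size at most*
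$$\exp\Big(C\epsilon^{-2}\big(\gamma^{-1}\ln(N/\epsilon)\big)^C\Big)$$
*satisfies $\mu(T\ne\operatorname{sign}F)\le\epsilon$.*

The tree is grown by information gain, measured about the box of Lemma 2 rather than about the label. That box has little entropy, so growth soon stops. Once it stops, a typical point can be moved into the box of Lemma 3 without changing its label. Querying until no likely dependence remains is an idea used for product spaces by Smyth (2002) and by Barak and Mahmoody (2009).

*Proof.* Delete the grid values of probability zero. By Theorem 1, (H) holds with $2^L\ge8nM/\epsilon$ and $L=O(\gamma^{-2}\log^3N+\log(1/\epsilon))$. Let $t_1=O(L^{14})$ be a positive integer that bounds $a_X(Q)$ in Lemma 3, for all subgrids and product distributions. Put
$$\ell=2t_1+L,\qquad\alpha=\frac{\epsilon}{20t_1}.$$
For $x\sim\mu$, let $Y=Q_\ell(x)$, using Lemma 2 on the whole grid. The entropy of the random box $Y$, in nats, is at most some $t_2=O(L^{50})$, and we take $t_2\ge1$.

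At a node with region $\Delta$, let $\nu=\mu(\cdot\mid\Delta)$. Look for a split, with sides of probabilities $0<p\le1-p$, such that the mutual information under $\nu$ between $Y$ and the side is at least $\alpha p$. If there is one, make it and mark the child of probability $p$. Otherwise the node is a leaf.

By the chain rule, the information gains weighted by $\mu(\Delta)$ sum to at most $t_2$. The path of $x$ therefore enters at most $t_2/\alpha$ marked children on average. Stop each path on entering its $k$th marked child, where $k=\lceil4t_2/(\alpha\epsilon)\rceil$. By Markov's inequality this affects probability at most $\epsilon/4$. By (1), the truncated tree has size $\exp(O(\epsilon^{-2}L^{65}))$, which is of the required form.

It now suffices to label each leaf $\Delta$ of the untruncated tree with conditional error at most $3\epsilon/4$. All probabilities below refer to $\nu=\mu(\cdot\mid\Delta)$. If $R$ is a nonempty proper initial or final segment of $\Delta_i$, the stopping rule gives
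$$I(Y;\mathbb 1_{x_i\in R})\le\alpha\,\nu_i(R).\tag{6}$$

Let $A_i$ be the event $\Delta_i\not\subseteq Y_i$. It is impossible when $|\Delta_i|=1$, because $x\in Y$. Otherwise it requires $Y_i$ to miss an endpoint $e$ of $\Delta_i$. Given such a value of $Y$, we know that $x_i\ne e$. Hence
$$I(Y;\mathbb 1_{x_i=e})\ge\Pr(e\notin Y_i)\ln\frac1{1-\nu_i(e)}\ge\Pr(e\notin Y_i)\,\nu_i(e).$$
By (6), $\Pr(A_i)\le2\alpha$.

Inequality (6) also shows that the law of $Y$ given $x_i\in R$ has Kullback–Leibler divergence at most $\alpha$ from the law of $Y$. The variational inequality for this divergence gives
$$\Pr(A_i\mid x_i\in R)\le\alpha+\ln\mathbb E\,e^{\mathbb 1_{A_i}}\le5\alpha.\tag{7}$$

Apply Lemma 3 on $\Delta$ to obtain $Q$ and $b$. Form $x'$ from $x$ by redrawing each coordinate $i\in D_x(Q)$ independently from $\nu_i(\cdot\mid Q_i)$. Then $x'\sim\nu(\cdot\mid Q)$. Each of the following events has probability at most $\epsilon/4$:

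- $f(x')\ne b$. This follows from Lemma 3.
- $|D_x(Q)|>\ell$. By (3), the probability is at most $e^{2t_1-\ell}=e^{-L}$.
- $A_i$ holds for some $i\in D_x(Q)$. Each $\Delta_i\setminus Q_i$ consists of at most two segments, so (7) bounds the probability by $5\alpha t_1$.

If none occurs, then $x'$ lies in $Y=Q_\ell(x)$ and is within distance $\ell$ of $x$. By Lemma 2, $f(x)=f(x')=b$. ■

### 3.4. Arbitrary Inputs

To handle all distributions at once, we build a tree that makes no errors. We begin by finding a region on which $f$ is exactly constant. The first step, eliminating boxes with many constraints, is standard (Clegg, Edmonds, and Impagliazzo 1996). The second adapts the hitting-set strategy of Knop et al. (2021), with Lemma 1 supplying the sets to be hit.

**Lemma 4.** *Under (H), $f$ can be made constant by fixing at most $40\sqrt d\,L^2$ coordinates.*

*Proof.* If $d<L^2$, fix all coordinates. Otherwise put $w=\lceil\sqrt d/L\rceil\le2\sqrt d/L$, and call a box *wide* if it constrains more than $w$ coordinates. There are at most $2d$ pairs of a coordinate and an endpoint, and each wide box misses more than $w$ of them. Fixing a suitable coordinate at an endpoint thus removes at least a fraction $w/(2d)$ of the wide boxes. After at most $(2d/w)\ln n+1\le2\sqrt d\,L^2+1$ steps, none remains.

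Fix a point $u$ of the remaining grid. Let $\mathcal B$ be the family of minimal coordinate sets $B$ for which $f(u[B\leftarrow z])\ne f(u)$ for some $z$. Lemma 1, applied to $f-f(u)$, gives $|\mathcal B|\le n(d+1)^L\le e^{L^2}$.

We claim that every nonempty subfamily of $\mathcal B$ has a coordinate lying in at least a fraction $\delta=1/(18wL)$ of its sets. Suppose not. Draw $K=3L^2$ sets $B_1,\dots,B_K$ independently and uniformly from the subfamily, with witnesses $z^1,\dots,z^K$. The constrained coordinates of a given box meet $L$ or more of these sets with probability at most
$$\binom KL(w\delta)^L\le(eKw\delta/L)^L\le2^{-L}.$$
Fix an outcome in which this happens for no box.

For $y\in\{0,1\}^K$, put $x(y)_i=z^j_i$, where $j$ is the first index with $y_j=1$ and $i\in B_j$. If there is no such index, put $x(y)_i=u_i$. Each $\mathbb 1_P(x(y))$ depends on fewer than $L$ variables. So $f(x(y))$ has degree less than $L$, and its value at every $e_j$ differs from its value at $0$. This contradicts Fact 1.

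Greedy selection now gives at most $L^2/\delta+1\le36\sqrt d\,L^2+1$ coordinates that meet every member of $\mathcal B$. Fixing them as in $u$ makes $f$ constant. ■

The next proof uses a constant region to shorten the representation, as Nisan and Wigderson (1995) did for matrix rank.

**Theorem 3.** *Let $F$ be a forest of size $N$ on $\mathbb R^d$ with margin $\gamma$. Some tree of size*
$$\exp\big(O(\sqrt d\,\gamma^{-6}\log^{10}N)\big)$$
*equals $\operatorname{sign}F$ everywhere. If $F$ takes only the values $\pm1$, size $\exp(O(\sqrt d\log^4N))$ suffices.*

*Proof.* Assume (H), and put $h=40\sqrt d\,L^2$. Consider a region $\Delta$ on which $f$ is not constant. Write $f=c+\sum_Pc_P\mathbb 1_P$ on $\Delta$, with the least possible number $n_\Delta$ of boxes in the sum. Then $1\le n_\Delta<n$.

Lemma 4 gives a set $J$ of at most $h$ coordinates, and a map $\rho$ fixing their values, such that $f\circ\rho$ is a constant $b$. Consequently
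$$f=b+\sum_Pc_P(\mathbb 1_P-\mathbb 1_P\circ\rho).$$
The boxes that constrain no coordinate of $J$ cancel. Each $\mathbb 1_P\circ\rho$ is zero or a box indicator. By minimality, at least $n_\Delta/2$ boxes constrain a coordinate of $J$. So for some $i\in J$, an endpoint $e$ of $\Delta_i$ is missed by at least $n_\Delta/(4h)$ boxes.

Split $\Delta$ into $\{x_i=e\}$ and the rest, and mark the first child. In the marked child, $n_\Delta$ is multiplied by at most $1-1/(4h)$. In the other it does not increase. Continue until $f$ is constant on every region. A path enters at most $4hL+1$ marked children, so (1) bounds the size by $\exp(O(\sqrt d\,L^3\log(M+1)))$.

Finally, $M\le2N$, and Theorem 1 allows $L=O(\gamma^{-2}\log^3N)$. If $F$ takes only the values $\pm1$, its own leaves allow $L=O(\log N)$. ■

**Corollary 1.** *Suppose that the labels are given by a forest of size $N$ with margin $\gamma$. Let $s$ be the bound of Theorem 3 or, when the input coordinates are independent, that of Theorem 2. Choose a tree of least training error among those of size at most $s$, breaking ties in favor of fewer leaves. With*
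$$O\big(\epsilon^{-2}(s\log(ds)+\log(1/\beta))\big)$$
*independent examples, its generalization error is at most $2\epsilon$ with probability at least $1-\beta$. Each of its leaves contains an example.*

*Proof.* These trees have VC dimension $O(s\log(ds))$ (Leboeuf, LeBlanc, and Marchand 2020), and one of them has error at most $\epsilon$. The sample bound is the usual one for empirical risk minimization. A leaf without an example could be removed without changing the training error. ■

### 3.5. Lower Bounds

Three known functions show that the form of these results cannot be improved. The first is due to Ambainis (2006), the second is the sink function of Chattopadhyay et al. (2020), and the third is majority. Real inputs are turned into bits by thresholding at zero.

**Proposition 1.**

*(a) For arbitrarily large $N$ there is a forest of size $N$ and margin $1$ for which, on uniform bits, every tree with error at most $1/4$ has size $\exp(\Omega(\log^{3/2}N))$.*

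*(b) For $d=\binom m2$ with $m\ge8$, there are a forest of size $O(d)$ and margin $1$, and an input distribution, for which every tree with error at most $1/8$ has size greater than $2^{m/4}/4$.*

*(c) For large odd $d$ there is a forest of size $2d$ and margin $1/d$ for which, on uniform bits, every tree with error at most $1/4$ has size $2^{\Omega(d)}$.*

*Proof.* On uniform bits, a leaf that fixes $k$ bits has probability $2^{-k}$. A tree of size $s$ therefore has $\mathbb Ek\le\log_2s$, since $\mathbb Ek$ is the entropy of its leaf in bits. Error at most $1/4$ requires $\mathbb E\,|\mathbb E[f\mid\text{leaf}]|\ge1/2$.

(a) The function $\varphi(b)=\frac12\big(b_2(b_1+b_3)+b_4(b_3-b_1)\big)$ maps $\{-1,1\}^4$ to $\{-1,1\}$. Let $f$ be its $h$-level composition on $4^h$ distinct bits. Expanding gives $4^{2^h-1}$ monomials of degree $2^h$, so $f$ is a forest of size $N=8^{2^h}$.

By Cauchy–Schwarz, $|\varphi(b)|\le\sum_ib_i^2/\sqrt8\le\sum_i|b_i|/\sqrt8$ on $[-1,1]^4$. Conditional means pass through $\varphi$, because it is multilinear and its arguments are independent. Hence $|\mathbb E[f\mid\text{leaf}]|\le k\,8^{-h/2}$, and $\log_2s\ge8^{h/2}/2$.

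(b) Let the bits orient the edges of a complete graph on $m$ vertices. A vertex is a sink if all its edges point toward it, which a tree with $m$ leaves can test. There is at most one sink, so $F=2\sum_v\mathbb 1_{v\text{ is a sink}}-1$ has margin $1$.

Let $\mu_0$ be uniform. Obtain $\mu_1$ from it by making a uniformly chosen vertex a sink, and use $(\mu_0+\mu_1)/2$. A leaf $\Delta$ fixing at most $m/4$ edges leaves at least half the vertices untouched, so $\mu_1(\Delta)\ge\mu_0(\Delta)/2$. The other leaves have total $\mu_0$-probability at most $s2^{-m/4}$. A sink has $\mu_0$-probability $m2^{1-m}$. The error is therefore at least
$$\tfrac14\big(1-s2^{-m/4}\big)-m2^{-m},$$
which exceeds $1/8$ when $s\le2^{m/4}/4$.

(c) Take $F=\frac1d\sum_ix_i$ with $x_i=\pm1$. If a leaf fixes $k\le d/2$ bits with sum $S$, the bound on central binomial probabilities gives $|\mathbb E[f\mid\text{leaf}]|=O(|S|/\sqrt d)$. The revealed sum is a martingale, so $\mathbb ES^2=\mathbb Ek\le\log_2s$. Thus
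$$\tfrac12\le O\big(\sqrt{(\log_2s)/d}\big)+2(\log_2s)/d,$$
and $\log s=\Omega(d)$. ■

## 4. DISCUSSIONS

### 4.1. The Margin Assumption

The margin is required at every input, including inputs of probability zero. This is a strong condition, and a trained forest need not satisfy it. It does follow from the kind of accuracy that Bengio et al. (2010) consider for checkerboards.

Suppose that a $\pm1$ target is constant on the cells of a grid, that each cell has probability at least $m>0$, and that inputs are uniform within cells. Let a forest have squared error at most $m/4$. Choose one uniform random point in each interval of each axis, and round the inputs to these points. The result is a forest of no greater size that is constant on cells, with the same expected squared error. For some choice of points it is within $1/2$ of the target on every cell. Multiplying it by $2/3$ gives margin $1/3$.

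### 4.2. What a Distributed Representation Provides

Theorem 2 places no restriction on how many trees are active or on how their leaves overlap. At a fixed error level on independent inputs, it shows that a forest of size $d^{O(1)}$ can replace a tree that needs $\exp(d^{\Omega(1)})$ leaves only if
$$\frac{\max_x|F(x)|}{\min_x|F(x)|}\ge d^{\Omega(1)}.$$
Such an advantage requires the final threshold to resolve differences that are small compared with the range of the sum. Proposition 1(c) shows that this mechanism does occur, so the exponent in Theorem 2 must depend polynomially on $1/\gamma$.

Dependence among the inputs is a second source of advantage. At a fixed margin and polynomial forest size, Theorem 3 and Proposition 1(b) determine its worst-case value as $\exp(d^{1/2+o(1)})$. The sink function attains this value with mutually exclusive terms. Allowing terms to overlap and cancel does not raise the power of $d$.

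### 4.3. Limitations

The powers of the logarithms are large and have not been optimized. For $\pm1$-valued forests on independent inputs, at error $1/4$, our proofs place the worst-case logarithm of the tree size between the orders $\log^{3/2}N$ and $\log^{65}N$.

Corollary 1 concerns the number of examples and gives no efficient way to find the tree. In particular, the split criterion in Theorem 2 uses knowledge of the target. Oblique splits, and forests that have a margin only on most inputs, are not covered. We therefore do not settle the conjecture of Bengio et al. (2010) for all forests.

## 5. CONCLUSION

For axis-aligned forests with a fixed pointwise margin, independent inputs, and a fixed error level, a single tree is at most quasi-polynomially worse than the forest. This holds for every target, in size and in the number of examples that suffice. Every exponential lower bound on tree size under such a distribution thus also rules out polynomial-size forests with a fixed margin. With dependent inputs, the largest advantage of these polynomial-size forests is $\exp(d^{1/2+o(1)})$. A model that gains more must leave this class, for example through a vanishing margin or through further layers.
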